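\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\begin{document}

\title{The best exponent of $\varepsilon$ for Euclidean embeddings in high dimensional Lorentz spaces with power weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Lorentz norms on $\R^n$ with weights $i^{-r}$, $0<r<1$, and $n$ large in terms of $\varepsilon$, the largest dimension of a $(1+\varepsilon)$-Euclidean subspace is found up to a factor $C_\delta\varepsilon^{-\delta}$, for any $\delta>0$. It matches Fresen's bound for Gaussian embeddings. It follows that the exponent of $\varepsilon$ in the Figiel--Lindenstrauss--Milman theorem is optimal.
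\end{abstract}

\section{Introduction}

For a normed space $X$ and $\varepsilon\in(0,1)$, let $k(X,\varepsilon)$ be the largest $k$ for which some linear map $A:\R^k\to X$ satisfies $|\theta|\le\|A\theta\|\le(1+\varepsilon)|\theta|$ for all $\theta$, where $|\cdot|$ is the Euclidean norm. We begin with a theorem of Figiel, Lindenstrauss and Milman \cite{FLM}, in which the factor $\varepsilon^2$ is due to Gordon \cite{Gord} and Schechtman \cite{Sch}.

\begin{theorem}\label{flm}
If $X$ has dimension $n$ and cotype $q$ constant $C_q(X)$, $2\le q<\infty$, then $k(X,\varepsilon)\ge c\,C_q(X)^{-2}\varepsilon^2n^{2/q}$, where $c>0$ is universal.
\end{theorem}

The embedding here is random. For particular spaces a random embedding can do better than $\varepsilon^2$, as shown by Paouris, Valettas and Zinn \cite{PVZ} for $\ell_p^n$ and by Fresen \cite{Fr} for Lorentz spaces. A carefully chosen embedding can do far better than a Gaussian one. Klartag and Moshe \cite{KM} recently proved that $k(X,\varepsilon)\ge c\ln n/\ln(2/\varepsilon)$ for every $X$, and $\ell_2^k$ embeds isometrically in $\ell_4^n$ with $n\le Ck^2$ \cite{Ko}. So it is natural to ask whether the powers of $\varepsilon$ in Theorem \ref{flm} and in \cite{Fr} belong to the space or only to the method.

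This calls for upper bounds valid for all subspaces. Bennett, Dor, Goodman, Johnson and Newman \cite{BDGJN} showed that the power of $n$ in Theorem \ref{flm} is correct. Figiel used their result to construct, for each $\varepsilon$ and large $n$, a norm that is $2$-equivalent to $|\cdot|$ but is $(1+\varepsilon)$-equivalent to a multiple of $|\cdot|$ only on subspaces of dimension at most $C\varepsilon^2n$, see \cite[Claim 3.2]{Sch2}. That example prescribes the ellipsoid, and the norm changes with $\varepsilon$. Obstructions to almost isometric embeddings in $\ell_p^n$ can be found in \cite{BLM,Li}, and the Banach--Mazur distance to $\ell_2^k$ of a random section of $\ell_p^n$, $p>2$, at the critical dimension is computed in \cite{PT}. In $\ell_p^n$, however, $\|A\theta\|^p$ is a sum with one term for each row of $A$. For a Lorentz norm this is no longer so.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{We show that for Lorentz spaces with weights $i^{-r}$, $0<r<1$, and $n$ large in terms of $\varepsilon$, no choice of subspace and ellipsoid improves the exponent of $\varepsilon$ obtained in \cite{Fr}. We also show that for certain of these spaces, when $\varepsilon$ is slightly below $n^{-1/2}$, the bound in \cite{Fr} can be beaten by a power of $n$.}}

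\section{What's new?}

Throughout, $0<r<1$, $1\le p<\infty$ and
\[
|x|_{r,p}=\Big(\sum_{i=1}^ni^{-r}x_{[i]}^p\Big)^{1/p},\qquad q=\frac{p}{1-r},
\]
where $x_{[1]}\ge\dots\ge x_{[n]}$ are the numbers $|x_i|$ in order. The resulting space is the classical $\ell_{q,p}^n$, and we write $k_{r,p}(n,\varepsilon)$ for $k(\ell^n_{q,p},\varepsilon)$. For $n\ge2$ set
\[
d=\begin{cases}\varepsilon^2n&:\ q<2\\ \varepsilon^{2/p}\,n(\ln n)^{1-2/p}&:\ q=2\\ \varepsilon^{2/p}\,n^{2/q}&:\ q>2\end{cases}
\qquad
d_1=\begin{cases}\varepsilon^2n&:\ r<1/2\\ \varepsilon^2n(\ln n)^{-p}&:\ r=1/2\\ \varepsilon^2n^{2-2r}(\ln n)^{1-p}&:\ r>1/2\end{cases}
\]
Using a Gaussian matrix, Fresen \cite[Corollary 2]{Fr} proved that
\begin{equation}\label{fresen}
k_{r,p}(n,\varepsilon)\ge c_{r,p}\min\{d,d_1\}.
\end{equation}
Our main result is a converse.

\begin{theorem}\label{main}
For all $0<r<1$, $1\le p<\infty$ and $\delta>0$ there exist $C,c>0$ such that for all $\varepsilon\in(0,1)$,
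\[
c\,d\le k_{r,p}(n,\varepsilon)\le C\varepsilon^{-\delta}d,
\]
provided $n\ge(2/\varepsilon)^C$ if $q\ne2$, and $\ln n\ge(2/\varepsilon)^C$ if $q=2$. If $q>2$, then for every $n$,
\[
k_{r,p}(n,\varepsilon)\le C\varepsilon^{-\delta}\max\{1,d\}.
\]
\end{theorem}

For $r>1/2$ we have $d\le d_1$ as soon as $d\ge\ln n$, so the two bounds match in that entire range. The examples $\ell_2^n$ and $\ell_4^n$ show that $r=0$ cannot be allowed.

The space $\ell_{q,1}$ has cotype $q$ for $q>2$ and cotype $2$ for $1<q<2$ \cite{Cr}. Taking $p=1$ therefore gives the following.

\begin{corollary}
For every $q\in[2,\infty)$ there is a Banach space of cotype $q$ with subspaces $X_n$, $\dim X_n=n$, such that $\limsup_{n}n^{-2/q}k(X_n,\varepsilon)\le C_\delta\varepsilon^{2-\delta}$ for all $\varepsilon\in(0,1)$ and $\delta>0$. So for no $q$ can the exponent $2$ of $\varepsilon$ in Theorem \ref{flm} be lowered.
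\end{corollary}

One might guess that (\ref{fresen}) is essentially sharp for all $n$ and $\varepsilon$. The paper closes with a construction showing otherwise.

\begin{theorem}\label{beat}
Suppose that $0<r<1/2$ and that $[p+r,q)$ contains an even integer (for instance $p=3/2$, $r=1/3$). There exists $\alpha>0$ such that $k_{r,p}(n,n^{-1/2-\alpha})\ge n^\alpha$ for all large $n$.
\end{theorem}

Note that $d_1<1$ here. We do not know whether the factor $\varepsilon^{-\delta}$ in Theorem \ref{main} can be removed.

\section{The main engine: mixed differences}\label{engine}

Let $\xi$ be a centered Gaussian vector in $\R^k$ with covariance $I/k$. Let $Y_1,\dots,Y_m$ be independent copies of a random vector $Y$, independent of $\xi$. For $J\subseteq\{1,\dots,m\}$, and for any family of numbers $f_J$, write
\[
\xi_J=\xi+\sum_{l\in J}Y_l,\qquad \Delta f_J=\sum_{J}(-1)^{|J|+1}f_J.
\]
The operation $\E\Delta$ nearly kills functions of a few linear functionals, but it has a sign on unions.

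\begin{lemma}\label{kill}
Suppose $\E\langle Y,v\rangle^2\le\gamma^2|v|^2/k$ for all $v$. If a measurable $f:\R^k\to[0,1]$ depends only on $j$ linear functionals, then $|\E\Delta f(\xi_J)|\le(\gamma\sqrt{jm})^m$.
\end{lemma}

\begin{proof}
Write $f=f\circ P$, with $P$ an orthogonal projection of rank at most $j$, and let $\varphi(x)=\E f(x+\xi)$. Split $\xi$ as a sum of $m$ i.i.d. Gaussian vectors $\xi^{(l)}$. Integrating by parts once in each,
\[
|\partial_{v_1}\cdots\partial_{v_m}\varphi(x)|=\Big|\E f(x+\xi)\prod_lmk\langle\xi^{(l)},Pv_l\rangle\Big|\le\prod_l\sqrt{mk}\,|Pv_l|.
\]
Given the $Y_l$, the expectation of $\Delta f(\xi_J)$ is, up to sign, an average of such derivatives with $v_l=Y_l$. Finally $\E|PY_l|\le\gamma\sqrt{j/k}$.
\end{proof}

Let $\mu$ be the uniform probability measure on $\{1,\dots,n\}$.

\begin{lemma}\label{sign}
Let $Z_0,\dots,Z_m\subseteq\{1,\dots,n\}$, $\lambda>0$ and $u_J=\mu(Z_0\cup\bigcup_{l\in J}Z_l)$. Then
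\[
\Delta\big(1-e^{-\lambda u_J}\big)\ge e^{-\lambda\mu(Z_0)}\prod_{l=1}^m\big(1-e^{-\lambda\mu(Z_l\setminus Z_0)}\big)\ge0.
\]
\end{lemma}

\begin{proof}
Form a random set by selecting each index independently with probability $1-e^{-\lambda/n}$. By inclusion-exclusion, the left side is the probability that this set misses $Z_0$ and meets every $Z_l\setminus Z_0$. The latter events are independent of the first. They are increasing, hence positively correlated by Harris's inequality.
\end{proof}

\section{Key methods}

As in \cite{Fr}, we work with the $p$-th power of the norm. Let $q\ge2$. The argument of \cite{BDGJN} tests an embedding $A$ in the direction of a row, which creates one abnormally large coordinate. We call such directions spikes. For a Gaussian matrix, spikes account for the term $d$ in (\ref{fresen}). For a general matrix the difficulty is that the remaining coordinates might compensate, as they do in $\ell_4^n$.

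We therefore add $m$ small independent spikes to $\xi$ and apply $\E\Delta$. The Euclidean norm is smooth and gives almost $0$. The bulk of the coordinates contributes a polynomial in their empirical distribution, which Lemma \ref{kill} removes. The spikes occupy essentially different coordinates and compete for the largest weights, and by Lemma \ref{sign} their contributions cannot cancel. Since the rows are arbitrary, a change of position is needed first.

For $q<2$ the distortion comes from the bulk. There we linearize in the empirical distribution, find a nonzero Hermite coefficient, and move $\xi$ along the corresponding vector field.

\section{Notation and standing conventions}

The letters $C,c$ stand for positive constants that depend only on $r,p$ and a small parameter $\eta$, and $g$ is a standard normal variable. We write $dt^p$ for $pt^{p-1}dt$, and integrals without limits are over $(0,\infty)$. $P_E$ is the orthogonal projection onto $E$. For $x\in\R^n$,
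\[
\psi(x)=n^{r-1}|x|_{r,p}^p,\qquad N_x(t)=\mu\{i:|x_i|>t\}.
\]
In Sections \ref{spikes}--\ref{small}, $A$ is an $n\times k$ matrix such that
\begin{equation}\label{emb}
|\theta|\le\psi(A\theta)^{1/p}\le(1+\varepsilon)|\theta|\qquad(\theta\in\R^k).
\end{equation}
For the matrix $B$ under discussion, with rows $b_i$, we set $\sigma_i=|b_i|/\sqrt k$ and
\[
\bar N(t)=\E N_{B\xi}(t)=\frac1n\sum_i\P\{\sigma_i|g|>t\}.
\]

\section{Lemmas}

\begin{lemma}\label{rep}
We have $\psi(x)=\int W(N_x(t))\,dt^p$, where
\[
W(u)=\int(1-e^{-\lambda u})\,d\pi(\lambda),\qquad d\pi(\lambda)=\frac{\lambda^{r-1}\,d\lambda}{\Gamma(r)\,n(e^{\lambda/n}-1)}.
\]
The density of $\pi$ is at most $C\lambda^{r-2}$, and at least $c\lambda^{r-2}$ for $\lambda\le2n$. $W$ is increasing and concave, $W(u)\le Cu^{1-r}$, and $W(u)\ge u^{1-r}$ when $nu$ is an integer.
\end{lemma}

\begin{proof}
Since $(1-e^{-\lambda j/n})/(e^{\lambda/n}-1)=\sum_{i=1}^je^{-\lambda i/n}$, we get $W(j/n)=n^{r-1}\sum_{i=1}^ji^{-r}$. The claims follow from this and from the formula for $\pi$.
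\end{proof}

\begin{lemma}\label{shell}
For $b\ge2$, $0\le u\le b^{-2}$, $\sigma\ge0$ and $t>0$,
\[
\P\big\{\big|\sigma|g|-t\big|\le u\max\{t,\sigma\}\big\}\le Cub^2\,\P\{\sigma|g|>t\}+2e^{-b^2/8}.
\]
\end{lemma}

\begin{proof}
Assume $\sigma>0$ and let $a=t/\sigma$. If $a\le1$, the left side is at most $Cu$ and $\P\{|g|>a\}\ge1/4$. If $1<a\le b$, the density of $|g|$ on $[a-ua,a+ua]$ is at most $Ca\P\{|g|>a\}$. If $a>b$, the event implies $|g|\ge b/2$.
\end{proof}

The next lemma combines the argument of \cite{BDGJN} with a selection of Dvoretzky--Rogers type.

\begin{lemma}\label{rows}
Let $B$ be an $n\times k$ matrix.

(a) Suppose $\psi(B\theta)\ge|\theta|^p$ on a subspace of dimension at least $k/2$. Then with $h=\lfloor k/4\rfloor$ and $a=c\sqrt k$, there are orthonormal $u_1,\dots,u_h$ and distinct $i_1,\dots,i_h$ such that $|\langle b_{i_j},u_j\rangle|\ge a$.

(b) Given such $u_j,i_j$ (for any $h$ and $a$), let $x\in\R^n$ be supported on $\{1,\dots,h\}$. Let $Y=\sum_{l\le h}\pm x_lu_{j(l)}$, with independent random signs and a random permutation $j$. Then for each $t>0$, $\P\{N_{BY}(t)\ge N_{ax}(t)/4\}\ge1/3$. Consequently $\E\psi(BY)\ge\psi(ax)/12$.
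\end{lemma}

\begin{proof}
(a) Let $E$ lie in the given subspace, $\dim E\ge k/4$, and let $\sigma=\max_i|P_Eb_i|/\sqrt k$. By Jensen's inequality,
\[
c\le\E\psi(BP_E\xi)\le C\int\P\{\sigma|g|>t\}^{1-r}dt^p=C'\sigma^p.
\]
Take $u_1$ in the direction of the longest $P_Eb_i$, replace $E$ by $E\cap u_1^\perp$, and repeat. A row that has been used has projection $0$ from then on.

(b) Fix the permutation. If $a|x_l|>t$, then by symmetry the coordinate $i_{j(l)}$ of $BY$ exceeds $t$ in modulus with probability at least $1/2$. So with probability at least $1/3$ this happens for at least a quarter of these $l$. The last claim uses the concavity of $W$.
\end{proof}

\section{Spikes and a change of position}\label{spikes}

In this section and the next, $q\ge2$ and $0<\eta\le1/(4p)$. Define a unit vector $x^*\in\R^n$ by $x^*=e_1$ if $q>2$, and by taking $x^*_j$ proportional to $j^{-1/2}1_{\{j\le\sqrt k\}}$ if $q=2$. Define $L$ by
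\begin{equation}\label{Ldef}
\frac1L=\psi(\sqrt k\,x^*)=\begin{cases}k^{p/2}n^{r-1}&:\ q>2\\ k^{p/2}n^{r-1}\big(\sum_{j\le\sqrt k}1/j\big)^{r}&:\ q=2\end{cases}
\end{equation}
We assume that $L$ exceeds a large constant $L_0$ and that $k\ge L^{3\eta}$. The notation $a\lesssim b$ means $a\le C(\ln L)^Cb$. A quantity is \emph{negligible} if it is $O(L^{-j})$ for every fixed $j$. Set
\[
s_0=L^{-\eta},\quad\beta=p+\frac{16}\eta,\quad\zeta=L^{-\frac{\eta(1-r)}{12\beta}},\quad t_-=L^{-3},\quad t_+=L^{\frac{10}{1-r}},\quad M_0=\frac{s_0^p}{L\ln^2L}\ge L^{-3/2}.
\]

\begin{theorem}\label{position}
There exist a $k\times k$ matrix $T$, numbers $\rho\in[s_0,L^{-3\eta/4}]$ and $S\in[M_0,L^C]$, and a random vector $Y$ in $\R^k$ with the following properties, where $B=AT$, $H(t)$ is defined by $t^pH(t)^{1-r}=\zeta^{-3\beta}S$, and $V=\bar N+H$.

(i) $|P\theta|\le|T\theta|\le|\theta|$ for an orthogonal projection $P$ of rank at least $k/2$, and $\max\sigma_i\le CL$.

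(ii) $|Y|=\rho$, and $\E\langle Y,v\rangle^2\lesssim\rho^2|v|^2/k$ for all $v$.

(iii) If $|\theta|\le\rho$ and $t\in[t_-,t_+]$, then $\mu\{i:|(B\theta)_i|\ge\zeta\max\{t,\sigma_i\}\}\lesssim\zeta V(t)$.

(iv) There are an interval $I\subset[t_-,\infty)$ and a function $\kappa:I\to[1/n,\infty)$ with $\int_I\kappa^{1-r}dt^p\gtrsim S$, such that for $t\in I$ we have $\bar N(t)/2\le\kappa(t)\le H(t)$ and
\[
\P\Big\{\mu\{i:\sigma_i\le t/\ln L,\ |(BY)_i|>2t\}\ge\kappa(t)/8\Big\}\ge1/8.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: long rows.} Apply the greedy selection of Lemma \ref{rows}(a) to $A$ for $\lfloor\sqrt k\rfloor$ steps, starting from $\R^k$. Let $T_0$ project onto the orthogonal complement of the selected vectors, and let $a$ be the length of the longest row of $AT_0$. All the selected inner products are at least $a$, so Lemma \ref{rows}(b) and (\ref{emb}) give $\psi(ax^*)\le12\cdot2^p$. Hence $B=AT_0$ has $\sigma_i^p\le CL$.

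\textbf{Step 2: shrinking.} Given $B$ and a cutoff $\tau$, define for $z\in\R^n$
\[
K(z,t)=\mu\{i:\sigma_i<t\le|z_i|\},\qquad\nu(t)=\mu\{i:\sigma_i\ge t\}\le4\bar N(t),
\]
\[
Q(z)=\sup_{0<t\le\tau}t^pK(z,t)^{1-r}\min\Big\{1,\frac{K(z,t)}{\nu(t)}\Big\}^\beta,\qquad F(z)=\sup_{s\ge s_0}\Big(\frac{s_0}s\Big)^\beta Q(sz),
\]
and $M=\sup_{|\theta|\le1}F(B\theta)$. The minimum is read as $1$ if $\nu(t)=0$. Since $Q\le\psi$, we have $M\le2^p$.

Let $a,a'>1$ with $1/a+1/a'=1$. Then
\[
K(z+z',t)\le K(az,t)+K(a'z',t)\le\max\{aK(az,t),a'K(a'z',t)\}.
\]
Also $F(az)\le a^\beta F(z)$. So $F(z+z')\le\max\{a^{1+2\beta}F(z),a'^{\,1+2\beta}F(z')\}$, and a suitable choice of $a$ gives a constant $c_0>0$ with
\begin{equation}\label{tri}
F(z+z')\le\max\{\tfrac32F(z),\,c_0^{-1}F(z')\}.
\end{equation}

Let $h=\lfloor k/(32\ln L)\rfloor$ and start with $\tau=2L^6t_+$. Suppose that $M>M_0$, and that $F(B\theta)\le c_0M$ on the unit ball of some subspace $E$ of codimension at most $h$. Replace $B$ by $B'=B(I+P_E)/2$ and $\tau$ by $\tau/2$. Then $\sigma_i/2\le\sigma_i'\le\sigma_i$. Now $F$ is non-increasing in each $\sigma_i$, and homogeneous of degree $p$ in $(z,\sigma,\tau)$. So by (\ref{tri}) the new functional satisfies
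\[
F'(B'\theta)\le2^{-p}F(B\theta+BP_E\theta)\le\tfrac34M\qquad(|\theta|\le1).
\]
Repeat for as long as possible. This takes at most $8\ln L$ steps, so at the end $\tau\ge2t_+$. The final matrix is $B=AT$, where $T$ is a product of symmetric contractions that all fix pointwise a subspace of codimension at most $\sqrt k+k/4\le k/2$. This proves (i).

\textbf{Step 3: the spike when $M>M_0$.} The procedure has stopped, so we can successively choose orthonormal $u_1,\dots,u_h$ with $F(Bu_j)>c_0M$. Thus there are $s_j\ge s_0$ and $t_j\le\tau$ such that $K_j=K(s_jBu_j,t_j)$ satisfies
\[
t_j^pK_j^{1-r}\min\{1,K_j/\nu(t_j)\}^\beta\ge c_0M(s_j/s_0)^\beta.
\]
As $t_j^pK_j^{1-r}\le(2s_j)^p$, each of $s_j,t_j,K_j$ lies in $[L^{-C},L^C]$, and $t_j\ge L^{-2}$. Keep $h'\gtrsim k$ indices over which each of the three varies by a factor at most $2$. Put
\[
s=2\max s_j,\qquad t_*=\max t_j,\qquad K=\min K_j,\qquad R=\max\{1,\lceil\nu(t_*)/K\rceil\}.
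\]
For each $j$ kept there is a set $G_j$ with $\mu(G_j)=K$ on which $\sigma_i<t_*\le s|\langle b_i,u_j\rangle|$. The index with $t_j=t_*$ shows that
\begin{equation}\label{ext}
cM(Rs/s_0)^\beta\le t_*^pK^{1-r}\le(2s)^p.
\end{equation}
Hence $(Rs/s_0)^{\beta-p}\le L^2$, i.e. $Rs\le s_0L^{\eta/8}$. Let $U$ be a random set of $R$ of the $h'$ indices, and set
\[
Y=4s\ln L\sum_{j\in U}\pm u_j,\qquad\rho=4s\sqrt R\ln L,\qquad S=M(\rho/s_0)^\beta.
\]
Then (ii) holds. Take $I=[t_*\ln L,\frac32t_*\ln L]$ and $\kappa\equiv RK$. By (\ref{ext}), $\int_I\kappa^{1-r}dt^p\gtrsim S$. On $I$ we have $\bar N\le\nu(t_*)+\P\{|g|>\ln L\}\le2\kappa$.

By Bessel's inequality an index $i$ lies in at most $s^2k$ of the sets $G_j$. So the proportion $f_i$ of sets containing $i$ satisfies $Rf_i\le1$, and $i\in\bigcup_{j\in U}G_j$ with probability at least $1-(1-f_i)^R\ge Rf_i/2$. Given this, $|(BY)_i|\ge4t_*\ln L$ with probability at least $1/2$. The set of $i$ for which both occur has measure at most $RK$, and expected measure at least $RK/4$. So its measure is at least $\kappa/8$ with probability at least $1/8$, as required. For such a value of $Y$ we have $K(BY,t_*)\ge\kappa/8\ge\nu(t_*)/8$. Therefore $ct_*^p\kappa^{1-r}\le Q(BY)\le S$, which implies $\kappa\le H$ on $I$.

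\textbf{Step 4: the spike when $M\le M_0$.} In this case $k\ge L^{16}$. Indeed $\sigma=\max\sigma_i\ge c$ by Lemma \ref{rows}(a). If $k<L^{16}$, then $t=s_0\sqrt k\sigma$ lies in $(\sigma,\tau]$, and the direction of the longest row gives $M\ge t^pn^{r-1}\ge cs_0^p/(L\ln L)>M_0$.

Take $Y$ from Lemma \ref{rows}(a),(b) with $x=s_0x^*$, and put $\rho=s_0$ and $S=M_0$. Then (ii) holds. Let $z=ax=cs_0\sqrt kx^*$, so that $S\lesssim\psi(z)\lesssim S$, and let $4t_1$ be the smallest nonzero entry of $z$. Take $I=[t_1,\|z\|_\infty/2)$ and $\kappa(t)=N_z(2t)$. Then $\int_I\kappa^{1-r}dt^p\ge c\psi(z)$. Also $t^p\kappa^{1-r}\le\psi(z)$, so $\kappa\le H$. Since $t_1\ge cs_0k^{1/4}/\sqrt{\ln k}\ge k^{1/8}\sigma$, and $n\le k^C$ by (\ref{Ldef}), we have $\bar N\le1/n$ and $\sigma\le t/\ln L$ on $I$. Lemma \ref{rows}(b) completes (iv).

\textbf{Step 5: proof of (iii).} In both cases $Q(2B\theta/\zeta)\le(2/\zeta)^\beta S$ for $|\theta|\le\rho$. An index counted in (iii) is counted by $K'=K(2B\theta/\zeta,t')$, where $t'$ is the first of $t,2t,4t,\dots$ to exceed $\sigma_i$. There are at most $C\ln L$ such $t'$, all at most $\tau$. For each of them, either $K'\le\zeta\nu(t')\le4\zeta\bar N(t)$, or $t^pK'^{\,1-r}\zeta^\beta\le(2/\zeta)^\beta S$. The latter gives $K'\le C\zeta H(t)$.
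\end{proof}

\section{Statement and proof of the main estimate}

\begin{theorem}\label{core}
Let $q\ge2$ and $0<\eta\le1/(4p)$. If (\ref{emb}) holds, $L\ge L_0$ and $k\ge L^{3\eta}$, then $\varepsilon\ge L^{-1-2p\eta}$.
\end{theorem}

\begin{proof}
Use $B$ and $Y$ from Theorem \ref{position} and the notation of Section \ref{engine}. The constant $m$ is chosen in Step 2. Write $y=B\xi$, $z_l=BY_l$, $x_J=B\xi_J$, and coordinatewise
\[
\tilde x_J=\max\big\{|y|,\ \max_{l\in J}|y+z_l|\big\}.
\]
Abbreviate $N_J=N_{x_J}$ and $\tilde N_J=N_{\tilde x_J}$.

By (i), $1/2\le|T\xi|\le2$ outside an event of probability $Ce^{-ck}$. The $m$-th derivatives of $|\cdot|^p$ are bounded near that annulus, so (\ref{emb}) gives
\begin{equation}\label{upper}
\E\Delta\psi(x_J)\le C(\varepsilon+\rho^m+e^{-ck}).
\end{equation}
We bound the same quantity from below using Lemma \ref{rep}. The levels $t<t_-$ contribute $O(L^{-3})$. For $t\in[t_-,t_+]$ write $W=W_t^-+W_t^+$, where the two terms are the integrals over $\lambda<1/H(t)$ and $\lambda\ge1/H(t)$. On this range $L^{-C}\le H(t)\le L^C$, with $C$ independent of $m$. For $t>t_+$ put $W_t^+=W$.

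\textbf{Step 1: concentration.} We claim that for each $t\in[t_-,t_+]$, outside an event of negligible probability,
\begin{equation}\label{conc}
|N_J(t)-\bar N(t)|\le\sqrt\zeta\,V(t)\quad\text{for all }J.
\end{equation}
Let $N(\theta)=N_{B\theta}(t)$ and $N^\pm(\theta)=\mu\{i:|(B\theta)_i|>t\mp(m+1)\zeta\max\{t,\sigma_i\}\}$. By (iii) and Lemma \ref{shell} with $b=\ln L$, there is $a\lesssim\zeta V$ such that $\E(N^+-N^-)(\xi)\le a/4$ and
\[
N^-(\theta)-a\le N(\theta')\le N^+(\theta)+a\quad\text{whenever }|\theta-\theta'|\le(m+1)\rho.
\]
Let $N^\circ$ be a median of $N(\xi)$. By Markov's inequality, each of the sets $\{N^+\le N^\circ+a\}$ and $\{N^-\ge N^\circ-a\}$ contains $\xi$ with probability at least $1/4$. By Gaussian concentration, $\xi$ is within $\rho$ of both, except with probability $Ce^{-ck\rho^2}$. This is negligible because $k\rho^2\ge L^\eta$. When $\xi$ is within $\rho$ of both sets, $|N(\xi_J)-N^\circ|\le2a$ for all $J$. Taking expectations for $J=\emptyset$ gives $|\bar N-N^\circ|\lesssim\zeta V$, and (\ref{conc}) follows.

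\textbf{Step 2: the part $W_t^-$.} For $j\ge1$,
\[
|(W_t^-)^{(j)}(u)|\le C\int\lambda^{j+r-2}e^{-\lambda(u+H)}d\lambda=C_j(u+H)^{1-r-j}.
\]
Replace $W_t^-$ by its Taylor polynomial of degree $D-1$ about $\bar N(t)$. On the event (\ref{conc}) the error at $N_J(t)$ is at most $C_DV^{1-r}\zeta^{D/2}$. Fix the constant $D$, independently of $m$, so that the integral of this error over $[t_-,t_+]$ is at most $L^{-3}$. The coefficients of the polynomial are at most $L^C$, with $C$ independent of $m$. So the exceptional event contributes a negligible amount.

Each power $N_{B\theta}(t)^j$ is an average of indicator functions depending on $j$ linear functionals of $\theta$. By Lemma \ref{kill} and (ii), $|\E\Delta N_J(t)^j|\lesssim\rho^m$ for $j<D$. Since $\rho\le L^{-3\eta/4}$, we can fix $m$ so that $\rho^m\le L^{-3}$ and
\[
\int_{t_-}^{t_+}\big|\E\Delta W_t^-(N_J(t))\big|\,dt^p\le CL^{-3}.
\]

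\textbf{Step 3: the part $W_t^+$ for $t\in[t_-,t_+]$.} Call $t$ \emph{crowded} if $\bar N(t)>H(t)\ln^2L$. We have $0\le W_t^+(\infty)-W_t^+(u)\le CH^{1-r}e^{-u/H}$, and $\Delta$ kills constants. So (\ref{conc}) shows that the crowded levels contribute a negligible amount.

At the other levels we replace $N_J$ by $\tilde N_J$. Fix a coordinate with $\sigma>0$ and drop its index. Call $z_l$ \emph{large} if $|z_l|\ge\zeta\max\{t,\sigma\}$. Let $p_1$ be the probability of this, and let $p_0=\P\{|y|>t\}$. By (ii), $\E z_l^2\lesssim\rho^2\sigma^2$, so $p_1\lesssim\rho^2/\zeta^2$ and in particular $p_1\le\rho$. Let $\omega$ be the sum of $|z_l|$ over those $l\in J$ for which $z_l$ is not large. If exactly one of $|x_J|$ and $\tilde x_J$ exceeds $t$, then one of the following occurs.
\begin{itemize}
\item Two of the $z_l$ are large, or one is large and $|y|>t$. The probability is at most $C\rho(p_0+p_1)$.
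\item $\big||y|-t\big|\le\omega$. Conditioning on the $z_l$ and using Lemma \ref{shell}, the probability is $\lesssim\rho p_0$, up to a negligible term.
\item Some $z_l$ is large and $\big||y+z_l|-t\big|\le\sum_{l'\ne l}|z_{l'}|$. The density of $y$ is at most $1/\sigma$, so by independence the probability is $\lesssim\rho p_1$.
\end{itemize}
Average over the coordinates. The mean of $p_0$ is $\bar N$, and the mean of $p_1$ is bounded by (iii). So $\E|N_J-\tilde N_J|\lesssim\rho V\lesssim\rho H$. By subadditivity and concavity,
\[
\E\big|W_t^+(N_J)-W_t^+(\tilde N_J)\big|\lesssim(\rho H)^{1-r}\le L^{-\eta(1-r)/2}S\,t^{-p}.
\]
After integration, the total cost of the replacement is $\lesssim L^{-\eta(1-r)/2}S$.

\textbf{Step 4: the levels $t>t_+$.} Let $\|v\|_*=n^{r-1}|v|_{r,1}=\int W(N_v(t))\,dt$. Then
\[
\int_{t_+}^\infty W(N_x(t))\,dt^p=\big\|(|x|^p-t_+^p)_+\big\|_*.
\]
Put $z_0=y$. In a given coordinate let $Z\ge Z'$ be the two largest of $|z_l|$, $l\in J\cup\{0\}$ (there is nothing to prove for $J=\emptyset$). Both $|x_J|$ and $\tilde x_J$ are within $mZ'$ of $Z$. Hence
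\[
\big|(|x_J|^p-t_+^p)_+-(\tilde x_J^p-t_+^p)_+\big|\le CZ^{p-1}Z'1_{\{(m+1)Z>t_+\}}\le C\sum_{l\ne l'}|z_l|^p\chi_{l'},
\]
where $\chi_l=\min\{1,|z_l|/t_+\}$. Every coordinate of $\chi_l$ has mean at most $b=CL/t_+$. For fixed $v$, Jensen's inequality and Lemma \ref{rep} give
\[
\E\|v\chi_l\|_*\le\int_0^1\E\|v1_{\{\chi_l>a\}}\|_*\,da\le\int_0^1\!\!\int W\Big(\frac baN_v(t)\Big)dt\,da\le Cb^{1-r}\|v\|_*.
\]
The $z_l$ are independent and $\E\||z_l|^p\|_*=\E\psi(z_l)\le C$. So replacing $N_J$ by $\tilde N_J$ at these levels costs at most $Cb^{1-r}\le L^{-3}$.

\textbf{Step 5: positivity.} What remains is the integral of $\E\Delta W_t^+(\tilde N_J(t))$ over the levels $t\ge t_-$ that are not crowded. Apply Lemma \ref{sign} with $Z_0=\{i:|y_i|>t\}$ and $Z_l=\{i:|(y+z_l)_i|>t\}$. It shows that every pair $(t,\lambda)$ contributes a non-negative amount. We keep only $t\in I$ and $\lambda\in[1/\kappa(t),2/\kappa(t)]$. By (iv) these levels are not crowded, these $\lambda$ occur in $W_t^+$, and their $\pi$-measure is at least $c\kappa^{1-r}$.

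Let $G_l=\{i:\sigma_i\le t/\ln L,\ |(z_l)_i|>2t\}$, so that $G_l\setminus Z_0\subseteq Z_l\setminus Z_0$. With probability at least $8^{-m}$ all the $G_l$ have measure at least $\kappa/8$. Given the $Y_l$, we have $\E\mu(Z_0)\le2\kappa$ and $\E\mu(G_l\cap Z_0)\le\P\{|g|>\ln L\}\mu(G_l)$. So with conditional probability at least $1/2$, $\mu(Z_0)\le8\kappa$ and $\mu(G_l\setminus Z_0)\ge\mu(G_l)/2$ for all $l$. When all this occurs, the lower bound in Lemma \ref{sign} is at least $c$. The remaining integral is therefore at least $c\int_I\kappa^{1-r}dt^p\gtrsim S$.

As $S\ge M_0\ge L^{-3/2}$, this dominates all the errors above, and also the last two terms of (\ref{upper}). Thus $\varepsilon\gtrsim M_0$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for $q\ge2$]
Under the stated conditions $d\le d_1$, so the lower bound is (\ref{fresen}). For the upper bound, assume (\ref{emb}). We claim that
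\[
k\le C\varepsilon^{-3\eta}\qquad\text{or}\qquad1/L\le C\varepsilon^{1-2p\eta}.
\]
Suppose $L\ge L_0$. If $k\ge L^{3\eta}$, use Theorem \ref{core}. If $k<L^{3\eta}$, the first alternative holds when $L\le1/\varepsilon$ and the second when $L>1/\varepsilon$.

Suppose $L<L_0$. We may assume $k\ge16$, and then $1/L\le C$ by Lemma \ref{rows}. Adding zero coordinates and rescaling $A$, we can move $L$ into $[L_0,2L_0]$. Theorem \ref{core} then gives $k\le C$ or $\varepsilon\ge c$, and the claim follows.

Now take $4\eta\le\delta$ and use (\ref{Ldef}). For $q>2$ we get $k\le C\varepsilon^{-\delta}\max\{1,d\}$. For $q=2$ the second alternative reads $k(\ln k)^{2/p-1}\le C\varepsilon^{2/p-\delta}n$, and either $\ln k\ge\frac12\ln n$ or $k\le\sqrt n\le d$.
\end{proof}

\section{The case $q<2$}\label{small}

Here $p<2$ and $r<1/2$. In this section $L=n/k$ and $w(u)=u^{1-r}/(1-r)$. A quantity is \emph{small} if it is $O(L^Ck^{-c})$.

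\begin{theorem}\label{bulk}
Let $q<2$ and $\eta>0$. If (\ref{emb}) holds and $k\ge CL^C$, then $\varepsilon\ge cL^{-1/2-\eta}$.
\end{theorem}

This completes Theorem \ref{main}. Indeed the lower bound is (\ref{fresen}). If $k\ge\varepsilon^2n$ and $n\ge(2/\varepsilon)^{C'}$, then $k\ge CL^C$, and so $k\le C\varepsilon^{2-4\eta}n$.

\begin{lemma}\label{mean}
Assume (\ref{emb}). Let $X=x+AP\xi'$, where $\|P\|\le1$, $\xi'$ is a copy of $\xi$, and $x$ is a random vector independent of $\xi'$. Suppose $\E|X_i|^j\le C_jL^j$ for all $i,j$, and let $\hat N=\E_{\xi'}N_X$. Then for each fixed $\alpha\in(0,1]$ the following are small:
\[
\int\big(\E|N_X-\hat N|\big)^\alpha dt^p,\qquad\E\Big|\psi(X)-\int w(\hat N)\,dt^p\Big|.
\]
\end{lemma}

\begin{proof}
Let $b=k^{-1/4}$. Since $n^{-1}\sum|z_i|\le\psi(z)^{1/p}$, the average $b^{-1}\int_t^{t+b}N_X$ is a $(2/b)$-Lipschitz function of $\xi'$, so its standard deviation is at most $2b$. This averaging changes a monotone $[0,1]$-valued function by at most $b$ in $L_1$. So $\int_0^\tau\E|N_X-\hat N|\,dt\le4\tau b$ for $\tau\ge1$. By Jensen's inequality on $[0,\tau]$ and the moment bounds beyond $\tau\ge L$, the first quantity is at most $C\tau^pb^\alpha+CL^{2p}\tau^{-p}$. Take $\tau^p=L^pb^{-\alpha/2}$.

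For the second quantity, use $|w(u)-w(u')|\le w(|u-u'|)$, and $|W(u)-w(u)|\le Cn^{r-1}\le Cn^{-1/4}u^{1/4}$ when $nu$ is a positive integer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bulk}]
Take $B=A$. If $j$ rows have $\sigma_i\ge a$, then with probability at least $c$, at least $cj$ coordinates of $A\xi$ exceed $a$ in modulus. Hence $a^p(j/n)^{1-r}\le C$. Restricting $A$ to the kernel of its $\lfloor k/2\rfloor$ longest rows, we may therefore assume $\sigma_i\le CL$. Let $a_i$ be the unit vector in the direction of the $i$-th row ($0$ for a zero row). By Lemma \ref{mean}, $\Lambda=\int\bar N^{1-r}dt^p$ lies in $[c,C]$.

\textbf{Step 1: a Hermite coefficient.} Let $f(x)=\int_0^{|x|}\bar N(t)^{-r}dt^p$ and $p_i(t)=\P\{\sigma_i|g|>t\}$. For a set $G$ of rows put $\bar N_G=n^{-1}\sum_{i\in G}p_i$. Since $r<1/2$, we have $p_i(t)^{1/2}\le Cp_i(t)^rp_i(ct)^{1-r}$. By the inequalities of Minkowski and H\"older,
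\begin{equation}\label{L2}
\frac1n\sum_{i\in G}\|f(\sigma_ig)\|_{L_2}\le\int\bar N^{-r}\,\frac1n\sum_{i\in G}p_i^{1/2}\,dt^p\le C\int\bar N_G^{1-r}dt^p.
\end{equation}
Let $H_j$ be the orthonormal Hermite polynomials, $c_i(j)=\E f(\sigma_ig)H_j(g)$, and $\bar c(j)=n^{-1}\sum_ic_i(j)$. Then $|\bar c(j)|\le C$. For $0<u\le1$,
\[
\Phi(u):=\int\bar N(t)^{-r}\bar N(t/\sqrt u)\,dt^p=\frac1n\sum_i\E f(\sqrt u\,\sigma_ig)=\sum_{j\ge0}\bar c(2j)\frac{\sqrt{(2j)!}}{2^jj!}(u-1)^j.
\]
Monotonicity of $\bar N$ gives $\Phi(u)\le u^{p/2}\Lambda$. H\"older's inequality gives $u^{p/2}\Lambda\le\Phi(u)^{1-r}\Lambda^r$. Thus
\[
cu^{q/2}\le\Phi(u)\le Cu^{p/2}.
\]
No affine function satisfies these bounds, because $q<2$. It follows that $|\bar c(D)|\ge c$ for some even $D\in[4,C]$. Otherwise a sequence of such power series, whose coefficients are uniformly bounded, would converge on $(0,1]$ to an affine function. Fix this $D$ and write $c_i=c_i(D)$.

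\textbf{Step 2: a vector field.} Let $\gamma_i=\sqrt k\langle a_i,\xi\rangle$ and
\[
v=\frac1n\sum_ic_iH_{D-1}(\gamma_i)\,a_i,\qquad\Sigma=\E vv^{\top},\qquad\Theta=\mathrm{tr}\,\Sigma^{1/2}.
\]
We show that $\Theta\ge cL^{-1/2}$. Let $b>0$ be a constant, and let $F$ be spanned by eigenvectors for the $\lfloor b^4k\rfloor$ largest eigenvalues of $\Sigma$. Let $E=F^\perp$ and $G=\{i:|P_Fa_i|\ge b\}$. We have $\bar N_G(t)\le\E N_{AP_F\xi}(bt)$ and $\E\psi(AP_F\xi)\le Cb^{2p}$. So by (\ref{L2}) and Lemma \ref{mean}, $n^{-1}\sum_i|c_i||P_Fa_i|^2$ is at most $Cb$ plus a small term. We can therefore fix $b$ so that
\[
\Big|\frac1n\sum_ic_i|P_Ea_i|^2\Big|\ge c.
\]
The sum on the left is the trace of the tensor $n^{-1}\sum c_i\,a_i^{\otimes(D-1)}\otimes P_Ea_i$, viewed as a square matrix on $(\R^k)^{\otimes D/2}$. This matrix has rank at most $n$, and its squared Hilbert--Schmidt norm is $\E|P_Ev|^2$. We now use $(\mathrm{tr})^2\le\mathrm{rank}\cdot\|\cdot\|_{HS}^2$, as in Alon's treatment of perturbed identity matrices \cite{Al}. It gives
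\[
\frac cn\le\mathrm{tr}(P_E\Sigma)\le\frac{\Theta^2}{\lfloor b^4k\rfloor},
\]
as desired.

Put $e=k^{-1/2}\Sigma^{-1/2}v$, the inverse being taken on the range of $\Sigma$. Then $\E ee^\top\le I/k$ and $\sqrt k\,\E\langle e,v\rangle=\Theta$. Each linear functional of $e$ lies in the Gaussian chaos of order $D-1$, on which all moments are equivalent. So $|e|$ and the variables $\omega_i=\sqrt k\langle a_i,e\rangle$ have bounded moments of every order.

\textbf{Step 3: moving along $e$.} Let $\xi'$ be an independent copy of $\xi$. For $|s|\le1$ put
\[
\theta_s=\frac{\xi+\xi'}{\sqrt2}+se,\qquad\hat N_s=\E_{\xi'}N_{A\theta_s},\qquad\varphi(s)=\E\int w(\hat N_s)\,dt^p,\qquad\varphi_0(s)=\E|\theta_s|^p.
\]
By (\ref{emb}) and Lemma \ref{mean}, $|\varphi-\varphi_0|$ is at most $C\varepsilon$ plus a small term. Fix an integer $m\ge2+3/\eta$. We have $|\varphi_0^{(m)}|\le C$, because $\E|x+\xi'|^{p-m}\le\E|\xi'|^{p-m}\le C$ for all $x$. Also $\varphi_0'(0)=p\,\E|\theta_0|^{p-2}\langle\theta_0,e\rangle$ is small, because $\E\langle\theta_0,e\rangle=0$ and $\big\||\theta_0|^{p-2}-1\big\|_{L_2}\le Ck^{-1/2}$.

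Next, $\hat N_s(t)$ is the mean over $i$ of
\[
\Pi_i=\P_g\big\{\sigma_i\big|(\gamma_i+g)/\sqrt2+s\omega_i\big|>t\big\}.
\]
Let $\alpha=\min\{1/(4m),1-2r\}$. Differentiating the Gaussian density and using H\"older's inequality, $|\partial_s^j\Pi_i|\le C|\omega_i|^j\Pi_i^{1-\alpha}$ for $1\le j\le m$. So
\[
|\partial_s^j\hat N_s|\le C\Omega^\alpha\hat N_s^{1-\alpha},\qquad\Omega=1+\frac1n\sum_i|\omega_i|^{m/\alpha},\qquad\E\Omega\le C.
\]
By the chain rule, $|\partial_s^jw(\hat N_s)|\le C(\Omega\hat N_s)^{1/4}$. This justifies differentiation under the integral, and gives $|\varphi^{(m)}|\le C\int(\E\hat N_s)^{1/4}dt^p\le CL^2$.

Write $\dot N$ for $\partial_s\hat N_s$ at $s=0$, so that $\varphi'(0)=\E\int\hat N_0^{-r}\dot N\,dt^p$. Replacing $\hat N_0^{-r}$ by $\bar N^{-r}$ changes this by at most
\[
C\int\bar N^{-r}\,\E\Big[|\hat N_0-\bar N|^r\hat N_0^{1-r-\alpha}\Omega^\alpha\Big]dt^p\le C\int\big(\E|\hat N_0-\bar N|\big)^r\bar N^{1-2r-\alpha}dt^p.
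\]
This is small by Lemma \ref{mean}, since $\E|\hat N_0-\bar N|\le\E|N_{A\xi}-\bar N|$. Finally we use
\[
\E_gH_j\big((x+g)/\sqrt2\big)=2^{-j/2}H_j(x),\qquad H_j'=\sqrt jH_{j-1},
\]
and the fact that $\omega_i$ lies in the chaos of order $D-1$. These give
\[
\int\bar N^{-r}\,\E\dot N\,dt^p=\frac{\sqrt{2D}}{2^{D/2}}\cdot\frac1n\sum_ic_i\,\E\,\omega_iH_{D-1}(\gamma_i)=\frac{\sqrt{2D}}{2^{D/2}}\,\Theta\ge cL^{-1/2}.
\]

Apply to $\phi=\varphi-\varphi_0$ the Landau--Kolmogorov inequality
\[
|\phi'(0)|\le C_m\big(\rho^{-1}\|\phi\|_\infty+\rho^{m-1}\|\phi^{(m)}\|_\infty\big)\qquad(0<\rho\le1).
\]
Take $\rho=c'L^{-\eta}$ with a sufficiently small constant $c'$. The last term is then absorbed by the left side, and so are the small terms when $k\ge CL^C$. We obtain $\varepsilon\ge cL^{-1/2-\eta}$.
\end{proof}

\section{Very small $\varepsilon$}

The preceding proof used the fact that the linearization $f$ is not smooth at $0$. When $q>2$ one can sometimes choose the lengths of the rows so that $f$ is nearly a polynomial. Spherical designs then remove the linear term, just as they give isometric embeddings into $\ell_p^n$ for even $p$ \cite{Ko}.

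\medskip
\begin{proof}[Proof of Theorem \ref{beat}]
Let $2j\in[p+r,q)$ and $\gamma=(2j-p)/r\in[1,q)$. For an integer $D$ with $pr/(2D)<1/2-r$, put
\[
F(t)=t^{-\gamma}(1+t^2)^{-D/r}.
\]
Then $P(x)=\int_0^{|x|}F^{-r}dt^p$ is an even polynomial. Since $\gamma\ge1$, $-F'$ is a completely monotone function of $t^2$. By Bernstein's theorem, $F(t)=\int\P\{\sigma|g|>t\}\,d\nu(\sigma)$ for a positive measure $\nu$, and $\nu[s,\infty)\le4F(s)$.

Let $\sigma_0=n^{-\eta}$ and $k=\lceil n^\alpha\rceil$. The exponents of $k$ below do not depend on $\alpha$, and logarithms are absorbed into them. Let $Z=\nu[\sigma_0,\infty)\in[1,4\sigma_0^{-\gamma}]$. Let $\sigma$ have law $Z^{-1}\nu|_{[\sigma_0,\infty)}$, and put $\bar N(t)=\P\{\sigma|g|>t\}$. Then $\bar N\le F/Z$, and
\[
F(t)-Z\bar N(t)\le F(\sigma_0)e^{-(t^2-\sigma_0^2)/(2\sigma_0^2)}\qquad(t\ge\sigma_0).
\]
So $Z\bar N/F=1+O(1/n)$ uniformly for $t\ge t_0=\sigma_0\ln n$.

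By a theorem of Kane \cite{Ka}, there are $m\le k^C$ unit vectors $u_l\in\R^k$ over which every polynomial of degree at most $\deg P$ has the same average as over the sphere. Discarding fewer than $m$ coordinates, assume that $m$ divides $n$. Let $A$ consist of $n/m$ independent blocks of rows $(\sigma RUu_l)_{l\le m}$. Here $\sigma,R,U$ are independent, $R$ is the length of a standard normal vector in $\R^k$, and $U$ is a uniformly random orthogonal matrix. Then $\sum_iP((A\theta)_i)$ is constant on the unit sphere, and $\E N_{A\theta}=\bar N$ there.

Choose $s$ with $F(s)=Z/(40n)$ and put $\tau=2\sqrt k\,s$. Then $\tau\le k^Cn^{r/(2D)}$, and $\bar N\ge k^{-C}/n$ on $[0,\tau]$. With positive probability all rows have length at most $\tau$ and
\[
|N_{A\theta}(t)-\bar N(t)|\le k^C\sqrt{\bar N(t)/n}\qquad(|\theta|=1,\ t\le\tau).
\]
For this last bound, apply the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL} to the $l$-th rows of the blocks, for each $l$. For a class of VC dimension $v$ and an i.i.d. sample of size $n'$, it bounds the deviation on every set of measure $u$ by $C(\sqrt{ub}+b)$, where $b=v\ln n'/n'$, with probability at least $1-1/n'$. Complements of slabs have $v\le Ck$.

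Fix such an $A$ and write $N=N_{A\theta}$. We have $|W(N)-w(N)|\le Cn^{r-1}$, and
\[
|w(N)-w(\bar N)-\bar N^{-r}(N-\bar N)|\le C\bar N^{-1-r}(N-\bar N)^2\le k^Cn^{r-1}.
\]
Also $\bar N^{-r}|N-\bar N|\le k^Cn^{-1/2}$. Replacing $\bar N^{-r}$ by the smaller $(F/Z)^{-r}$, and treating $t\le t_0$ and $t>t_0$ separately, we find
\[
\psi(A\theta)=\int_0^\tau w(\bar N)\,dt^p+Z^r\int_0^\tau F^{-r}(N-\bar N)\,dt^p+O\big(k^Cn^{-1/2}\sigma_0^p+k^Cn^{r-1}\tau^p\big).
\]
The first two terms do not depend on $\theta$, since $\int F^{-r}N\,dt^p=n^{-1}\sum_iP((A\theta)_i)$. If $\eta$ and $\alpha$ are small then $N(1)\ge c/Z$, so $\psi(A\theta)\ge c\sigma_0^{\gamma(1-r)}$. The relative oscillation of $\psi(A\theta)$ on the sphere is therefore at most
\[
k^C\Big(n^{-\frac12-\eta(p-\gamma(1-r))}+n^{r-1+\frac{pr}{2D}+\eta\gamma(1-r)}\Big).
\]
As $\gamma<q$, both exponents of $n$ are below $-1/2$ for small $\eta$. Choosing $\alpha$ small enough finishes the proof.
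\end{proof}

\end{document}
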